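# The Cost of Aggregate Demand: A Lower Bound for Deterministic Tâtonnement under Convex Indirect Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Kapoor and Khandekar showed that convex indirect utilities turn market equilibrium into a convex program, which a tâtonnement can solve approximately. We prove that no deterministic process driven by aggregate demand solves it at the accelerated rate of convex optimization.

We study *regular* Fisher markets, whose excess demand is Lipschitz on a known price range of constant ratio and points inward at its boundary. Utilities are concave and satisfy Quah's condition for convex indirect utility. Up to factors polylogarithmic in the number of goods, the deterministic number of rounds needed for accuracy $\epsilon$ is

- $\epsilon^{-2/3\pm o(1)}$ if only the sum of the demanded bundles is observed, even when every trader also reports her utility and marginal utility;
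- at most $\epsilon^{-1/2-o(1)}$ if the same reports come with the individual bundles.

More generally, if relative risk aversion is at most $K\in(0,4)$, the optimal exponent for aggregate demand is $\pi/(2\pi-2\arcsin(\sqrt K/2))$, while exponent $1/2$ remains achievable with individual bundles.

## 1 Introduction

A tâtonnement announces prices, observes the total demand, and revises the prices. Garg, Kapoor and Khandekar [9] gave one that finds a weak $(1+\epsilon)$-approximate equilibrium for $n$ goods in $O(\epsilon^{-2}n\log n)$ rounds, provided the indirect utilities are convex in prices. Their convex program involves each trader's indirect utility separately, but their price update uses only the sum of the demands. We ask how fast a process of this kind can be, and whether forming the sum loses anything.

**Curvature.** The relevant parameter of a utility function is
$$\psi(x)=-\frac{x\cdot\partial^2u(x)\,x}{\partial u(x)\,x}.$$
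Utilities that are homogeneous of degree one have $\psi=0$. Quah [18] showed that $\psi\le2$ corresponds to convex indirect utility. Mitjushin and Polterovich [12] showed that $\psi<4$ makes demand monotone. The last two conditions are contrasted in [9, Remark 3.2].

**Tâtonnement and convex optimization.** For homogeneous utilities, tâtonnement is gradient descent on a convex potential [4]. Acceleration [15] then gives about $\epsilon^{-1/2}$ rounds when demand is Lipschitz; see [3] for accelerated price adjustment in linear markets. For Lipschitz monotone demand, extragradient methods [13] give about $\epsilon^{-1}$ rounds; see [8] for their use in markets. We know of no earlier bound that separates the markets of [9] from either of these classes. The impossibility theorem of [17] concerns general economies.

**Nonsymmetric problems.** For linear systems, it is classical that iteration complexity depends on the shape of the spectrum or numerical range [16, 2]. Azizian et al. [1] apply this to games. Lee, Ryu and Yun [10] accelerate operators split into a gradient and a remainder, but their bound is unaccelerated when the remainder has constant size.

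### 1.1 Our Contributions

For $0<K<4$ put
$$\theta(K)=\arcsin\frac{\sqrt K}{2},\qquad \gamma(K)=\frac{\pi}{2\pi-2\theta(K)}.$$

| bound $K$ on $\psi$ | $\to0$ | $1$ | $2$ | $3$ | $\to4$ |
|---|---|---|---|---|---|
| $\gamma(K)$ | $1/2$ | $3/5$ | $2/3$ | $3/4$ | $1$ |

All three results below concern regular Fisher markets (Definition 2.2) and deterministic algorithms.

**A lower bound.** Aggregate demand requires $\epsilon^{-\gamma(K)+o(1)}$ rounds, even to find prices that support a weak equilibrium (Theorem 3.1). The algorithm may announce any prices and has unlimited memory and computation.

The adversary argument follows Nemirovski and Yudin [14]. The main work is to build a market for it. As in the Sonnenschein–Mantel–Debreu theorem [7], we prescribe an aggregate demand. Here, however, endowments are proportional, $\psi\le K$ must hold globally, and no constant may depend on the dimension. The information in the individual demands must also cancel exactly, at every price.

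**The exponent is tight.** A tâtonnement with long memory needs only $\epsilon^{-\gamma(K)-o(1)}$ rounds, up to factors polylogarithmic in $n$ (Theorem 3.2).

**Aggregation causes the loss.** If each trader reports her bundle, utility and marginal utility, then $O(\epsilon^{-1/2}\log^2(n/\epsilon))$ rounds suffice for every $K<4$ (Theorem 4.1). The algorithm builds a preconditioner from the indirect utilities. Beyond aggregate demand it uses just one vector, a weighted sum of the same bundles.

Our hard markets have $\mathrm{poly}(1/\epsilon)$ goods. Some growth is necessary, since the ellipsoid method needs only $\mathrm{poly}(n,\log(1/\epsilon))$ rounds for monotone demand [5].

### 1.2 Organization

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 gives the algorithm that uses individual bundles. Section 5 lists open questions. Appendix A proves that the lower bound is tight.

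## 2 The Market Model

There is one unit of each of $n$ goods. We write $\langle p,x\rangle=\frac1n\sum_jp_jx_j$ and $\|p\|^2=\langle p,p\rangle$. The ordinary Euclidean norm of a vector is $|\cdot|$. As in [9], trader $i$ owns $b_i\mathbf 1$, where $\sum_ib_i=1$, and prices lie in
$$\Pi=\{p\ge0:\langle p,\mathbf 1\rangle=1\}.$$
Each utility $u_i:\Re^n_+\to\Re_+$ is continuous, concave and nondecreasing, and has no maximum.

Each trader has a fixed rule for choosing an optimal bundle $x_i(p)$. Her indirect utility is $\widetilde u_i(p)=u_i(x_i(p))$. The excess demand $Z(p)=\sum_ix_i(p)-\mathbf 1$ satisfies $\langle p,Z(p)\rangle=0$.

**Definition 2.1 (Curvature).** Let $\phi_K(t)=\int_1^ts^{-K}ds$. A utility $u$ has *curvature at most $K$* if, for every $x$, the value $u(tx)$ is a convex function of $\phi_K(t)$ for $t>0$.

By concavity, this is equivalent to $u(tx)$ being differentiable in $t$ with $t^K\frac d{dt}u(tx)$ nondecreasing. For twice differentiable $u$ it says $\psi\le K$. For $K=2$ it says that $s\mapsto u(x/s)$ is convex, which is Quah's condition for convex indirect utility [9, Theorem 3.1]. We call
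$$\lambda_i(p)=\tfrac d{dt}u_i(tx_i(p))\big|_{t=1}$$
the *marginal utility* of trader $i$.

**Definition 2.2 (Regular market).** For $R>1$ let $B_R=\{p\in\Pi:1/R\le p_j\le R\text{ for all }j\}$. A market is *$(R,L)$-regular* if

1. $Z$ is $L$-Lipschitz on $B_{2R}$ in the norm $\|\cdot\|$, and
2. for $p\in B_R$, we have $Z_j(p)\le0$ when $p_j=R$, and $Z_j(p)\ge0$ when $p_j=1/R$.

A *weak $(1+\epsilon)$-approximate equilibrium* [9] consists of $p\in\Pi$ and bundles $x_i$ with
$$u_i(x_i)\ge\widetilde u_i(p),\qquad \sum_ix_i\le(1+\epsilon)\mathbf 1,\qquad \sum_i\langle p,x_i\rangle\ge1.$$
Our lower bound holds for finding only the prices of such an equilibrium. Our algorithms meet the stronger requirement $\|Z(p)\|_\infty\le\epsilon$.

In one *round*, the algorithm announces a price vector $p\in\Pi$ at which demands exist.

- With **aggregate feedback**, it learns $Z(p)$ and all the numbers $\widetilde u_i(p),\lambda_i(p)$.
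- With **itemized feedback**, it also learns each $x_i(p)$.

Answers are exact real numbers, and we count only rounds.

Both algorithms use the field
$$F(p)=\mu(p-\mathbf 1)-Z(p),\qquad 0\le\mu\le1.$$
A point $o$ of a closed convex set $Q\subseteq B_R$ *solves $Q$* if $\langle F(o),q-o\rangle\ge0$ for all $q\in Q$. In a regular market such a point exists by Brouwer's theorem.

**Lemma 2.3.** *In an $(R,L)$-regular market, if $o$ solves $B_R$, then $\|Z(o)\|_\infty\le2R\mu$.*

**Proof.** The optimality conditions give a multiplier $\nu$ with the following property. Put $\ell_j=\nu+\mu(o_j-1)$. Then $Z_j(o)\ge\ell_j$ if $o_j=R$, $Z_j(o)\le\ell_j$ if $o_j=1/R$, and $Z_j(o)=\ell_j$ otherwise. By regularity, $Z_j(o)$ always lies between $0$ and $\ell_j$. It therefore suffices to show $|\nu|\le R\mu$.

If $\nu>R\mu$, then every $\ell_j$ is positive. Hence $Z(o)\ge0$ and no $o_j$ equals $R$. A good with $o_j\ge1$ then has $Z_j(o)>0$, contradicting $\langle o,Z(o)\rangle=0$. The case $\nu<-R\mu$ is symmetric. ∎

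Taking $\mu=0$ shows that $B_R$ contains an equilibrium. In particular, $\|Z\|=O(RL)$ on $B_{2R}$.

## 3 A Lower Bound for Aggregate Feedback

**Theorem 3.1.** *Fix $0<K<4$ and $\eta>0$. For all sufficiently small $\epsilon$, any deterministic algorithm with aggregate feedback needs $\Omega(\epsilon^{-\gamma(K)+\eta})$ rounds to output the prices of a weak $(1+\epsilon)$-approximate equilibrium. This holds for $(2,1)$-regular markets with curvature at most $K$ and with $O(\epsilon^{-2})$ goods and traders.*

The matching upper bound is proved in Appendix A.

**Theorem 3.2.** *Fix $0<K<4$, $R>1$ and $L,\eta>0$. In $(R,L)$-regular markets with curvature at most $K$, a deterministic algorithm that observes only $Z$ finds $p$ with $\|Z(p)\|_\infty\le\epsilon$ in $O(\epsilon^{-\gamma(K)-\eta}\log^C(n/\epsilon))$ rounds. Here $\epsilon\le1/2$, and the constants depend only on $K,R,L,\eta$.*

In this section, constants depend only on $K$ and $\eta$.

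### 3.1 A Trader with Affine Demand

Consider a trader with income $1$ and three goods. Write her bundle as $z=(z_0,\xi)$ with $\xi\in\Re_+^2$. Prices are $(1,P)$, so the bundle costs $z_0+P\cdot\xi$. Let $\mathcal R_\vartheta$ denote rotation of the plane by $\vartheta$.

**Lemma 3.3.** *There are angles $\vartheta\in(0,\pi/2)$ arbitrarily close to $\theta(K)$ for which the following exist: a utility $U$ of curvature at most $K$, a vector $\xi^\circ>0$, a matrix $M=N^\top\mathcal R_\vartheta N$ with $N$ real and invertible, and a disc around $\mathbf 1=(1,1)$. For $P$ in this disc, the demand $z(P)$ is unique and*
$$\xi(P)=\xi^\circ-M(P-\mathbf 1).\tag{1}$$
*Moreover, for $P,P'$ in the disc, every $z'$ with $U(z')\ge U(z(P))$ satisfies*
$$(1,P')\cdot z'\ge1+\xi(P)\cdot(P'-P)-C|P'-P|^2.\tag{2}$$

**Proof.** We first obtain the right derivative and then remove the nonlinear terms.

*The derivative.* For small $\iota>0$ put $z^\circ=(\iota,1-2\iota,\iota)$ and $(k_0,k_1,k_2)=(K,K,\iota^2)$. Let
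$$U_0(z)=\sum_{j=0}^2\int_0^{z_j}\max(s/z_j^\circ,\tfrac12)^{-k_j}\,ds.$$
This utility has curvature at most $K$. Near $z^\circ$ it is smooth, its Hessian is negative definite, and $\psi<K$. Its gradient at $z^\circ$ is $(1,1,1)$, so $z^\circ$ is the demand at $P=\mathbf 1$.

Put $t_j=z_j^\circ/k_j$. Differentiating the first-order conditions and the budget equation shows that the demand for goods $1,2$ has Jacobian $-M$, where
$$M_{j\ell}=t_j\delta_{j\ell}+\frac{t_j(z_\ell^\circ-t_\ell)}{t_0+t_1+t_2},\qquad 
M\longrightarrow\begin{pmatrix}1/K&-1/K\\1-1/K&1/K\end{pmatrix}\quad(\iota\to0).$$
Write $M=M_s+a\mathcal R_{\pi/2}$ with $M_s$ symmetric. In the limit, $a=1/2$ and $M_s$ is positive definite with determinant $1/K-1/4$. Set $\tan\vartheta=a/\sqrt{\det M_s}$ and $N=(M_s/\cos\vartheta)^{1/2}$. Then $M=N^\top\mathcal R_\vartheta N$, and $\vartheta\to\theta(K)$. Fix $\iota$.

*The correction.* Let $\hat z=(\hat z_0,\hat\xi)$, $\hat V$ and $\hat\lambda$ be the demand, indirect utility and budget multiplier of $U_0$. Thus $\nabla\hat V=-\hat\lambda\hat\xi$. Define $\xi(P)$ by (1) with $\xi^\circ=(z_1^\circ,z_2^\circ)$, and put $z(P)=(1-P\cdot\xi(P),\xi(P))$. With $r=|P-\mathbf 1|$, we have $z-\hat z=O(r^2)$.

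Near $\mathbf 1$, let $V$ be the smooth function that is constant along the integral curves of the perpendicular field $\xi^\perp$ and equals $\hat V$ on the transversal line $\mathbf 1+\Re\xi^\circ$. The derivative of $V-\hat V$ along these curves is $\hat\lambda\,\xi^\perp\cdot\hat\xi=O(r^2)$. Hence $V-\hat V=O(r^3)$, and $\nabla V=-\lambda\xi$ for a smooth function $\lambda=\hat\lambda+O(r^2)$.

Since $M$ is invertible, $(P,s)\mapsto z(P)+(s,0,0)$ is a coordinate system near $z^\circ$. In these coordinates define
$$W=V(P)-U_0(z(P))+s\big(\lambda(P)-\partial_0U_0(z(P))\big).$$
The budget equation gives $dV=\lambda(1,P)\cdot dz$. It follows that $\nabla(U_0+W)=\lambda(P)(1,P)$ at $z(P)$. Also $\lambda(P)(1,P)-\nabla U_0(z(P))=O(r^2)$, so $W=O(|z-z^\circ|^3)$.

Multiply $W$ by a smooth cutoff of radius $\delta$ that equals $1$ near $z^\circ$, and add the product to $U_0$. Call the result $U$. The change has $C^2$ norm $O(\delta)$. For small $\delta$ it preserves the positive gradient, the negative definite Hessian and the inequality $\psi<K$ on its support. Thus $U$ is a utility of curvature at most $K$, with unique demand $z(P)$ for $P$ near $\mathbf 1$.

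Finally, the expenditure function of $U$ is smooth near $(\mathbf 1,U(z^\circ))$ by the implicit function theorem. At $(P,U(z(P)))$ it has value $1$ and price gradient $\xi(P)$. Taylor's theorem gives (2). ∎

### 3.2 The Aggregate Response

Let $\beta=2-2\vartheta/\pi\in(1,2)$, with $\vartheta$ chosen so that $1/\beta\ge\gamma(K)-\eta$. Write $(1-z)^\beta=\sum_{\ell\ge0}g_\ell z^\ell$, and put $g_\ell=0$ for $\ell<0$. Then $g_0=1$, $g_1=-\beta$ and $\sum_\ell g_\ell=0$. For $\ell\ge2$, $g_\ell$ is positive and of order $\ell^{-1-\beta}$.

Define the $d\times d$ matrix
$$A_{jk}=-g_{k-j+1}.$$
This is the shifted Grünwald matrix used for fractional diffusion [11]. Its absolute row and column sums are at most $4$, and
$$y_k=0\text{ for all }k>t\quad\Longrightarrow\quad(Ay)_k=0\text{ for all }k>t+1.\tag{3}$$
For a matrix $G$, let $\|G\|_1$ be the sum of the absolute values of its entries. Let $e_k$ be the $k$th unit vector.

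**Lemma 3.4.** *There are constants $c,\Gamma>0$, independent of $d$, such that:*

1. *$y^\top Ay\ge c\,d^{-\beta}|y|^2$ for all $y$.*
2. *The vector $y^\circ=A^{-1}e_1$ satisfies $\frac{d-k+1}{d+1}\le y_k^\circ\le1$.*
3. *There is a distribution on $O(d^2)$ matrices $G\in\Re^{2\times d}$ with $\|G\|_1\le1$ such that*
$$\mathbb E\,G^\top MG=\frac A{d\Gamma^2},\qquad\mathbb E\,\|Ge_k\|_1\le\frac1d\quad\text{for all }k.$$

**Proof.** For part 1, the off-diagonal entries of $A$ are nonpositive, and every row and column sum is at least $\sum_{\ell>d}g_\ell\ge cd^{-\beta}$. Apply diagonal dominance to $A+A^\top$.

For part 2, write $(1-z)^{-\beta}=\sum_r w_rz^r$. Comparing coefficients in $(1-z)^\beta(1-z)^{-\beta}=1$ gives $y_k^\circ=w_{d-k}/w_d$. The bounds follow from
$$1\le \frac{w_r}{w_{r-1}}=\frac{r+\beta-1}r\le\frac{r+1}r.$$

For part 3, the symbol of $A$ on $0\le\omega\le2\pi$ is
$$-e^{-i\omega}(1-e^{i\omega})^\beta=\rho e^{i\varphi},\qquad\rho=(2\sin\tfrac\omega2)^\beta,\quad\varphi=\vartheta(1-\omega/\pi).$$
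The vectors $f=(1,-i)/\sqrt2$ and $\bar f$ are orthonormal eigenvectors of $\mathcal R_\vartheta$, with eigenvalues $e^{\pm i\vartheta}$. Set
$$v(\omega)=\sqrt{\frac\rho{\sin2\vartheta}}\;N^{-1}\Big(\sqrt{\sin(\vartheta+\varphi)}\,f+\sqrt{\sin(\vartheta-\varphi)}\,\bar f\Big).$$
Then $\bar v^\top Mv=\rho e^{i\varphi}$. Since $v(2\pi-\omega)=\overline{v(\omega)}$, the Fourier coefficients $c_\ell$ of $v$ lie in $\Re^2$.

The function $v$ vanishes at both endpoints. At distance $s$ from an endpoint its derivative is $O(s^{\beta/2-1})$, which is square integrable because $\beta>1$. Hence $\sum\ell^2|c_\ell|^2<\infty$, and $\Gamma=\sum_\ell\|c_\ell\|_1$ is finite by Cauchy–Schwarz.

For $r\in\mathbb Z$, let $H_r$ have columns $c_{r+1},\dots,c_{r+d}$. Comparing Fourier coefficients gives $\sum_rH_r^\top MH_r=A$. Also $\|H_r\|_1\le\Gamma$ and $\sum_r\|H_r\|_1=d\Gamma$. Choose $G=H_r/\|H_r\|_1$ with probability $\|H_r\|_1^2/(d\Gamma^2)$, and $G=0$ with the remaining probability. This distribution has the required expectations.

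The tuples $(G^\top MG,\|Ge_1\|_1,\dots,\|Ge_d\|_1)$ with $\|G\|_1\le1$ form a compact set. By Carathéodory's theorem, $d^2+d+1$ matrices suffice to give the same expectations. ∎

### 3.3 The Market

Divide $n=2d^2$ goods into $d$ blocks of size $2d$. Let $\mathbf 1_k$ be the indicator vector of block $k$. The market depends on *hidden vectors* $h_1,\dots,h_d$, where $h_k$ is supported on block $k$ and
$$\|h_k\|_\infty\le1,\qquad\langle h_k,\mathbf 1\rangle=0,\qquad d\|h_k\|^2=\tfrac12.\tag{4}$$
We use two small constants, first choosing $\sigma$ and then $\tau\ll\sigma$.

**Paired traders.** For each $G$ in the distribution of Lemma 3.4, create two traders, of types $G$ and $-G$. Each has income equal to one quarter of the probability of $G$. The total income of these traders is $1/2$.

A trader of type $G$ builds three objects from goods.

- A unit of object $0$ requires the bundle $\mathbf 1$.
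- A unit of object $\ell\in\{1,2\}$ requires $(1-\tau\sum_k|G_{\ell k}|)\mathbf 1$, together with the nonnegative *flexible part*
$$\tau d\sum_k\big(|G_{\ell k}|\mathbf 1_k+G_{\ell k}h_k\big).$$

In a flexible part, a unit of any good may be replaced by $17$ units of any other good. The trader's utility is
$$u_i(x)=\max\{U(z/b_i):\text{ the object quantities }z\text{ can be built from }x\}.$$
The feasible pairs $(x,z)$ form a polyhedral cone, and $z$ is bounded for each $x$. So $u_i$ is continuous, concave and nondecreasing. Like $U$, it has no maximum. Its curvature is at most $K$, because $u_i(tx)$ is a supremum of functions $U(tz/b_i)$, each convex in $\phi_K(t)$.

For $p\in\Pi$ define
$$\hat p_j=\min(p_j,17\min_\ell p_\ell),\qquad s_k=d\langle\mathbf 1_k,\hat p\rangle,\qquad y_k=d\langle h_k,\hat p\rangle.$$
The objects cost $(1,P_G(p))$, where
$$P_G(p)=\mathbf 1+\tau\big(|G|(s-\mathbf 1)+Gy\big)\tag{5}$$
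and $|G|$ is the entrywise absolute value. Both coordinates of $P_G$ are concave in $p$. Since $0\le\hat p_j\le17$, for small $\tau$ the point $P_G(p)$ lies in the disc of Lemma 3.3 for *every* $p\in\Pi$.

Trader $i$, of type $G$, therefore builds $b_iz(P_G(p))$. She replaces good $j$ by the first cheapest good exactly when $p_j>17\min_\ell p_\ell$. This replacement is a linear map $T_p$ on bundles that depends only on $p$.

Now sum the flexible parts using (1) and (5). The terms that are odd in $G$ cancel, and the sum is
$$f=\sum_k\Big(\zeta_k(s)\mathbf 1_k-\frac{\tau^2}{2\Gamma^2}(Ay)_kh_k\Big),\qquad
\zeta(s)=\frac{\tau d}2\,\mathbb E\,|G|^\top\big(\xi^\circ-\tau M|G|(s-\mathbf 1)\big).\tag{6}$$
The paired traders spend the rest of their income on multiples of $\mathbf 1$. Their total demand is thus
$$X(p)=T_pf+\big(\tfrac12-\langle\hat p,f\rangle\big)\mathbf 1.\tag{7}$$

On $B_4$ no replacement occurs. By Lemma 3.4(3), the vector $d\,\mathbb E|G|^\top\xi^\circ$ has bounded entries, and the matrix $d\,\mathbb E|G|^\top M|G|$ has bounded absolute row and column sums. The maps $p\mapsto s/\sqrt d$ and $p\mapsto y/\sqrt d$ are $1$-Lipschitz on $B_4$, from $\|\cdot\|$ to $|\cdot|$. Consequently,
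$$\|X-\tfrac12\mathbf 1\|_\infty=O(\tau)\quad\text{and}\quad X\text{ is }O(\tau)\text{-Lipschitz on }B_4.\tag{8}$$

**The balancing trader.** The intended equilibrium is
$$p^*=\mathbf 1+\tfrac14\sum_ky_k^\circ h_k\in[\tfrac34,\tfrac54]^n.$$
At $p^*$ we have $s=\mathbf 1$ and $y=y^*:=y^\circ/8$, so $Ay^*=e_1/8$. Put $\bar x=2(\mathbf 1-X(p^*))$. Then $\|\bar x-\mathbf 1\|_\infty=O(\tau)$ and $\langle p^*,\bar x\rangle=1$. By (6) and (7), $\bar x$ depends on no hidden vector except $h_1$.

Fix a convex $C^2$ function $\chi$ that vanishes on $[\frac34,\frac54]$, has slope $-1$ on $[0,\frac12]$, and has slope $1$ on $[2,\infty)$. Apply it to vectors coordinatewise. On $\Pi$ let
$$E(p)=\langle p,\bar x\rangle-\sigma\langle\mathbf 1,\chi(p)\rangle,$$
and extend $E$ homogeneously with degree one. The extension is concave. On $\Pi$, its gradient with respect to $\langle\cdot,\cdot\rangle$ is
$$\nabla E=\bar x-\sigma\chi'(p)+\sigma\big(\langle p,\chi'(p)\rangle-\langle\mathbf 1,\chi(p)\rangle\big)\mathbf 1 .$$
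Both $E$ and every coordinate of $\nabla E$ equal $1+O(\sigma+\tau)$ there.

Trader $0$ has income $1/2$ and the homogeneous utility $u_0(x)=\min_{q\in\Pi}\langle q,x\rangle/E(q)$. Concavity gives $\langle q,\nabla E(p)\rangle\ge E(q)$, with equality at $q=p$. Hence $\widetilde u_0(p)=1/(2E(p))$, and we may take $x_0(p)=\nabla E(p)/(2E(p))$. In particular $x_0(p^*)=\bar x/2$, so $Z(p^*)=0$.

**Lemma 3.5.** *The market is $(2,1)$-regular.*

**Proof.** Put $a(p)=\bar x-\mathbf 1-\sigma\chi'(p)$. Then
$$x_0(p)=\tfrac12\mathbf 1+\frac{a(p)-\langle p,a(p)\rangle\mathbf 1}{2E(p)}.$$
Together with (8), this shows that $Z$ is $O(\sigma+\tau)$-Lipschitz on $B_4$, and that
$$Z_j(p)=\sigma\,\frac{\langle p,\chi'(p)\rangle-\chi'(p_j)}{2E(p)}+O(\tau).$$
For $p\in B_2$, at least a third of the goods have price at most $5/4$. Hence $-3/4\le\langle p,\chi'(p)\rangle\le5/6$. Since $\tau\ll\sigma$, we get $Z_j<0$ when $p_j=2$, and $Z_j>0$ when $p_j=1/2$. ∎

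A weak equilibrium lets individual traders overspend. The next lemma shows that its prices must still be close to $p^*$ in the hidden directions.

**Lemma 3.6.** *If $(p,(x_i))$ is a weak $(1+\epsilon)$-approximate equilibrium, then $\epsilon\ge c\,d^{-1-\beta}|y(p)-y^*|^2$ for a constant $c>0$.*

**Proof.** We price the bundles at $p'=(1-t)p+tp^*$, for a small constant $t>0$. Write $x_i^*=x_i(p^*)$.

For a paired trader, let $P_i$ and $P_i^*$ be her object prices at $p$ and $p^*$, and put $\Delta_i=P_i^*-P_i$. By concavity, her object prices at $p'$ are at least $P_i+t\Delta_i$. So (2) gives
$$\langle p',x_i\rangle\ge b_i\big(1+t\,\xi(P_i)\cdot\Delta_i-Ct^2|\Delta_i|^2\big).$$
By (1), $\xi(P_i)=\xi(P_i^*)+M\Delta_i$. Since $x_i^*$ builds $b_iz(P_i^*)$, we also have $\langle p,x_i^*\rangle\ge b_i(1-\xi(P_i^*)\cdot\Delta_i)$. The symmetric part of $M$ is positive definite, so for small $t$,
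$$\langle p',x_i\rangle\ge b_i+t\big(b_i-\langle p,x_i^*\rangle\big)+\tfrac t2\,b_i\Delta_i^\top M\Delta_i.$$

For trader $0$, use concavity of $E$, the inequality $1/E\ge2-E$, and $E(p)\le2\langle p,x_0^*\rangle$. They give
$$\langle p',x_0\rangle\ge\frac{E(p')}{2E(p)}\ge\frac12\Big(1-t+\frac t{E(p)}\Big)\ge\frac12+t\Big(\frac12-\langle p,x_0^*\rangle\Big).$$

Summing over all traders, and using $\sum_ix_i^*=\mathbf 1$, gives $\epsilon\ge\frac t2\sum_{i\ne0}b_i\Delta_i^\top M\Delta_i$. For types $\pm G$ we have
$$\Delta=\tau|G|(\mathbf 1-s)\pm\tau G(y^*-y),$$
so the cross terms cancel. Therefore
$$\epsilon\ge\frac{t\tau^2}{4d\Gamma^2}(y^*-y)^\top A(y^*-y).$$
Lemma 3.4(1) completes the proof. ∎

### 3.4 Proof of Theorem 3.1

Let $d$ be even, and suppose the algorithm uses fewer than $d/2$ rounds. Treat its output as one more announcement.

We can always choose $h_k$ that satisfies (4) and is orthogonal to $d-1$ given vectors. Indeed, intersect the cube $[-1,1]^{2d}$ with the at most $d$ homogeneous equations. A vertex of this polytope has at least $d$ coordinates equal to $\pm1$, and scaling it down gives (4).

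Fix $h_1$ in advance. When $p^t$ is announced, choose $h_{t+1}$ orthogonal to $\hat p^1,\dots,\hat p^t$. After the last announcement, choose all remaining hidden vectors orthogonal to every $\hat p^t$.

In the completed market, $y_k(p^t)=0$ for $k>t$. By (3), (6) and (7), the vector $Z(p^t)$ is determined by $h_1,\dots,h_{t+1}$. So are all utilities and marginal utilities, since they depend only on $s$, $y$ and $E(p^t)$. The adversary can therefore answer each round consistently with the completed market.

The output has $y_k=0$ for $k>d/2$. By Lemma 3.4(2), it satisfies $|y-y^*|^2=\Omega(d)$. By Lemma 3.6, it can be correct only if $\epsilon\ge c_1d^{-\beta}$ for a constant $c_1>0$.

Take the largest even $d$ with $c_1d^{-\beta}>\epsilon$. Then at least $d/2=\Omega(\epsilon^{-1/\beta})$ rounds are needed. The market has $O(d^2)=O(\epsilon^{-2})$ goods and traders. ∎

## 4 An Algorithm using Indirect Utility Functions

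**Theorem 4.1.** *Fix $0<K<4$, $R>1$ and $L>0$. In $(R,L)$-regular markets with curvature at most $K$, a deterministic algorithm with itemized feedback finds $p$ with $\|Z(p)\|_\infty\le\epsilon$ in $O(\epsilon^{-1/2}\log^2(n/\epsilon))$ rounds, for $\epsilon\le1/2$.*

In this section, $c$ and $C$ denote positive constants that depend only on $K,R,L$.

### 4.1 Bounding the Income Effects

Fix a trader. Scale her bundles so that her income is $1$. Transform her utility affinely so that her indirect utility $v$ and marginal utility $\lambda$ satisfy $v(\mathbf 1)=0$ and $\lambda(\mathbf 1)=1$. For $p,q\in B_{2R}$ put
$$r=1/\lambda,\qquad a(p,q)=\langle x(p),q-p\rangle,\qquad\bar a(p,q)=a(p,q)+a(q,p).$$
The symbol $\Delta$ denotes the value at $p$ minus the value at $q$. Summing over traders gives
$$\sum_ib_ia_i(p,q)=\langle Z(p),q-p\rangle.\tag{9}$$

The budget constraint at $q$ has a Lagrange multiplier, which is positive because $u$ has no maximum. Restricting to the ray through $x(q)$ identifies it as $\lambda(q)$. This fact and Definition 2.1 give, for all $t>0$,
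$$v(p)+\lambda(p)\phi_K(t)\le u(tx(p))\le v(q)+\lambda(q)\big(t(1+a(p,q))-1\big).\tag{10}$$

For $w,w'\in\Re^2$ define
$$w\wedge w'=w_1w_2'-w_2w_1',\qquad S(w)=(w_1+w_2)^2/K-w_1w_2.$$
The form $S$ is positive definite, with determinant $1/K-1/4$.

**Lemma 4.2.** *The following hold on $B_{2R}$.*

1. *$|v|,\lambda,r\le C$, and $|\Delta v|+|\Delta r|\le C\|p-q\|_\infty^{1/2}$.*
2. *$a(p,q)\ge r(q)\Delta v+cY^2$, where $Y=\Delta r/r(p)+r(q)\Delta v$.*
3. *Fix $o$, and put $w=\big(r(o)(v-v(o)),\ r/r(o)-1\big)$. If $p,q$ are within a sufficiently small distance $\delta$ of $o$ in $\|\cdot\|_\infty$, then*
$$a(p,q)\ge\Delta\big(w_1+\tfrac12w_1w_2\big)+\tfrac12\,w(p)\wedge w(q)+\tfrac12(1-C\sqrt\delta)\,S(\Delta w).$$
4. *$\bar a(p,q)\ge c\big((\Delta v)^2+(\Delta r)^2\big)$.*

**Proof.** For part 1, let $e=2R\|p-q\|_\infty$, so that $|a(p,q)|,|a(q,p)|\le e$. Taking $t=1$ in (10), in both directions, gives $-\lambda(p)e\le\Delta v\le\lambda(q)e$. Substituting back into (10) gives
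$$\lambda(p)(\phi_K(t)-e)\le\lambda(q)(t(1+e)-1).$$
For small $e$, the choice $t=1+\sqrt e$ yields $\lambda(p)/\lambda(q)\le1+C\sqrt e$. Any two points of $B_{2R}$ are joined by a bounded number of such small steps. This proves part 1.

For part 2, put $t=1+s$ and rearrange (10) as
$$(1+s)\big(a(p,q)-r(q)\Delta v\big)\ge-sY-\frac{r(q)}{r(p)}\big(s-\phi_K(1+s)\big).$$
Here $s-\phi_K(1+s)=Ks^2/2+O(|s|^3)$, and $Y$ is bounded. Take $s$ to be a small constant times $-Y$.

For part 3, take $s=-Y/K$ instead. This gives
$$a(p,q)\ge r(q)\Delta v+(1-C\sqrt\delta)\frac{Y^2}{2K}.$$
Now substitute $Y=\Delta w_1+\Delta w_2+O(\sqrt\delta\,|\Delta w|)$ and the identity
$$r(q)\Delta v=(1+w_2(q))\Delta w_1=\Delta\big(w_1+\tfrac12w_1w_2\big)+\tfrac12w(p)\wedge w(q)-\tfrac12\Delta w_1\Delta w_2.$$

For nearby points, part 4 follows by adding part 3 to the same inequality with $p$ and $q$ exchanged. In general, divide the segment from $p$ to $q$ into $J$ short equal pieces, with endpoints $p^0,\dots,p^J$. Then $\bar a(p,q)=J\sum_j\bar a(p^{j-1},p^j)$, and Cauchy–Schwarz finishes the proof. ∎

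By part 4, $-Z$ is monotone. So for $\mu>0$, each closed convex $Q\subseteq B_R$ has a unique solution.

The next lemma shows that an exponential of the indirect utility measures changes in demand up to constant factors.

**Lemma 4.3.** *For a sufficiently large constant $\kappa$, the function $e^{2\kappa v}$ is convex on $B_{2R}$, with subgradient $-2\kappa\lambda(p)e^{2\kappa v(p)}x(p)$ at $p$. Its Bregman divergence*
$$D(q,p)=e^{2\kappa v(q)}-e^{2\kappa v(p)}+2\kappa\lambda(p)e^{2\kappa v(p)}a(p,q)$$
*satisfies, for all $p,q,o\in B_{2R}$,*
$$D(q,p)\le C\,\bar a(p,q),\qquad\langle x(q)-x(p),o-q\rangle\le C\big(D(q,p)+D(o,q)\big).$$

**Proof.** Put $\rho(p,q)=a(p,q)-r(p)\Delta v$. Lemma 4.2(2), applied to $(p,q)$ and to $(q,p)$, gives
$$-\Delta r\Delta v\le\rho(p,q)\le\bar a(p,q),\qquad\rho(p,q)\ge c(\Delta r)^2-C(\Delta v)^2.\tag{11}$$
For any $k>0$,
$$e^{kv(q)}-e^{kv(p)}+k\lambda(p)e^{kv(p)}a(p,q)=e^{kv(p)}\big[e^{-k\Delta v}-1+k\Delta v+k\lambda(p)\rho(p,q)\big].\tag{12}$$
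When $|k\Delta v|\le1$, the bracket is at least $(k^2/3-Ck)(\Delta v)^2$. So for a large constant $\kappa$, the continuous function $e^{\kappa v}$ has a local supporting hyperplane at every point. It is therefore convex, and (12) is nonnegative for $k=\kappa$ and all $p,q$.

Squaring this positive convex function gives
$$D(q,p)\ge\big(e^{\kappa v(q)}-e^{\kappa v(p)}\big)^2\ge c(\Delta v)^2.$$
Equation (12) with $k=2\kappa$ gives $\rho(p,q)\le CD(q,p)$. Then (11) gives $(\Delta r)^2\le CD(q,p)$. The same equation, with (11) and Lemma 4.2(4), gives $D(q,p)\le C\bar a(p,q)$.

Finally,
$$\langle x(q)-x(p),o-q\rangle=\rho(p,q)+\rho(q,o)-\rho(p,o)+(r(q)-r(p))(v(q)-v(o)).$$
By (11), $-\rho(p,o)\le(r(p)-r(o))(v(p)-v(o))$. Split both differences at $q$ and apply the bounds just proved. Every term is at most $C(D(q,p)+D(o,q))$. ∎

### 4.2 The Algorithm

Let $\mu=\epsilon/(4R)$ and define
$$\Psi(p)=\frac\mu2\|p-\mathbf 1\|^2+\sum_ib_ie^{2\kappa v_i(p)}.$$
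In terms of the actual bundles $x_i(p)$, its gradient along $\Pi$ is represented by
$$\mu(p-\mathbf 1)-2\kappa\sum_i\lambda_i(p)e^{2\kappa v_i(p)}x_i(p).$$
One itemized round supplies this vector. Let $D_\Psi$ be the Bregman divergence of $\Psi$. Summing Lemma 4.3 over the traders gives a constant $\Lambda\ge1$ with
$$\tfrac\mu2\|p-q\|^2\le D_\Psi(q,p)\le\Lambda\langle F(p)-F(q),p-q\rangle\le C\|p-q\|^2,\tag{13}$$
$$\langle F(q)-F(p),q-o\rangle\le\Lambda\big(D_\Psi(q,p)+D_\Psi(o,q)\big).\tag{14}$$
These are the conditions under which Cohen, Sidford and Tian [6] prove linear convergence of mirror-prox. Figure 1 uses their iteration, and we include the short argument.

> 1. Announce $p=\mathbf 1$, and use the reports to normalize $v_i$ and $\lambda_i$.
> 2. Repeat $O(\log(n/\epsilon))$ times:
>    - (a) Let $q$ minimize $\langle F(p),\cdot\rangle+\Lambda D_\Psi(\cdot,p)$ over $B_R$.
>    - (b) Let $p^+$ minimize $\langle F(q),\cdot\rangle+\Lambda D_\Psi(\cdot,p)+\Lambda^{-1}D_\Psi(\cdot,q)$ over $B_R$.
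>    - (c) Set $p\leftarrow p^+$.
> 3. Output $p$.
>
> **Figure 1:** The algorithm for itemized feedback.

**Proof of Theorem 4.1.** Let $o$ solve $B_R$, and suppose first that the minimizations are exact. Their optimality conditions give
$$\langle F(p),q-p^+\rangle\le\Lambda\big[D_\Psi(p^+,p)-D_\Psi(p^+,q)-D_\Psi(q,p)\big],$$
$$\langle F(q),p^+-o\rangle\le\Lambda\big[D_\Psi(o,p)-D_\Psi(o,p^+)-D_\Psi(p^+,p)\big]+\Lambda^{-1}\big[D_\Psi(o,q)-D_\Psi(o,p^+)\big].$$
Add these to (14), applied with $p^+$ as the third point. The left side becomes $\langle F(q),q-o\rangle$. This is at least $\Lambda^{-1}D_\Psi(o,q)$, by (13) and the definition of $o$. Hence
$$D_\Psi(o,p^+)\le(1+\Lambda^{-2})^{-1}D_\Psi(o,p).$$

By (13), $\Psi$ is $\mu$-strongly convex and has an $O(1)$-Lipschitz gradient on the relative interior of $B_{2R}$. Nesterov's accelerated method [15], with restarts, therefore finds each minimizer to within distance $\xi$ in $O(\mu^{-1/2}\log(1/\xi))$ rounds.

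The minimizer in step (b) is $O(1/\mu)$-Lipschitz in $q$, and $D_\Psi(o,\cdot)$ is $O(1)$-Lipschitz on $B_R$. So inexact minimization adds $O(\xi/\mu)$ to the last inequality. After $O(\log(1/\xi))$ iterations, $\|p-o\|^2=O(\xi/\mu^2)$.

Choose $\xi=c\epsilon^4/n$. By Lemma 2.3,
$$\|Z(p)\|_\infty\le2R\mu+\sqrt n\,L\|p-o\|\le\epsilon.$$
The total number of rounds is $O(\epsilon^{-1/2}\log^2(n/\epsilon))$. ∎

## 5 Conclusions and Future Work

In regular Fisher markets that satisfy Quah's condition, the best deterministic use of aggregate demand has exponent $2/3$. When the bundles are reported separately along with utilities and marginal utilities, exponent $1/2$ is achievable.

Our adversary needs the algorithm to be deterministic, and we do not know whether randomization lowers the exponent. Theorem 4.1 uses cardinal reports, and it is open whether individual bundles alone suffice. Both algorithms require regularity, and their constants may be large. It would be interesting to extend them to unbounded price ranges, and to the exchange economies of [9] whose indirect utilities are convex only on $\Pi$.

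## A Additional proofs

We prove Theorem 3.2, first on small price sets and then on $B_R$. The local method is a fractional-order form of Nesterov's momentum. Its analysis uses the multiplier technique of [19], with exponential weights as in [20].

Fix $\theta'\in(\theta(K),\pi/2)$, and put $\alpha=1-2\theta'/\pi$ and $\beta=1+\alpha$. Choose $\theta'$ so that $1/\beta\le\gamma(K)+\eta$. Constants may now also depend on $\eta$. For complex vectors write $(W,W')=\sum_iW_i\overline{W_i'}$.

**Lemma A.1.** *There is a constant $\delta\in(0,1/(2R)]$ with the following property. For each $o\in B_R$, there are a bounded real function $\Phi$ and a bounded complex vector function $W$, both zero at $o$, such that*
$$-\langle Z(p),y-q\rangle\ge\Phi(y)-\Phi(q)+\operatorname{Re}\big(e^{i\theta'}W(y),W(y)-W(q)\big)-C\|y-p\|^2$$
*for all $y,p,q\in\Pi$ within $\delta$ of $o$ in $\|\cdot\|_\infty$.*

**Proof.** Define $\varsigma>0$ by $1-2\varsigma=\tan\theta(K)/\tan\theta'$. Choose $\delta$ so that $C\sqrt\delta\le\varsigma$ in Lemma 4.2(3). For one trader, add that inequality for the pairs $(y,p)$ and $(p,q)$. Use the identity
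$$w_y\wedge w_p+w_p\wedge w_q=w_y\wedge w_q+(w_p-w_y)\wedge(w_q-w_y),$$
and bound the cross terms by Young's inequality. With $f=w_1+w_1w_2/2$, the result is
$$a(y,p)+a(p,q)\ge f(y)-f(q)+\tfrac12w_y\wedge w_q+\tfrac{1-2\varsigma}2S(w_y-w_q)-C\,\bar a(y,p).$$
Here Lemma 4.2(4) was used to bound $|w_y-w_p|^2$.

Choose a real-linear map $w\mapsto\omega\in\mathbb C$ with $(1-2\varsigma)S(w)=\cos\theta'\,|\omega|^2$. Since $\tan\theta(K)=1/(2\sqrt{\det S})$, one of the two orientations gives
$$\tfrac12w\wedge w'=\sin\theta'\operatorname{Im}(\omega\overline{\omega'}).$$
The wedge term and the $S$ term then sum to
$$\operatorname{Re}\big(e^{i\theta'}\omega_y\overline{(\omega_y-\omega_q)}\big)-\tfrac12\cos\theta'\,(|\omega_y|^2-|\omega_q|^2).$$

Set $W_i=\sqrt{b_i}\,\omega_i$ and $\Phi=\sum_ib_i(f_i-\frac12\cos\theta'|\omega_i|^2)$. By (9),
$$-\langle Z(p),y-q\rangle=\sum_ib_i\big(a_i(y,p)+a_i(p,q)-\bar a_i(y,p)\big).$$
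Finally, $\sum_ib_i\bar a_i(y,p)\le L\|y-p\|^2$. ∎

**Lemma A.2.** *Let $\mu>0$ and $\xi\le1/2$. If a closed convex set $Q\subseteq B_R$ has $\|\cdot\|_\infty$-diameter at most $\delta/6$, then a point of $Q$ within distance $\xi$ of its solution can be found with $O(\mu^{-1/\beta}\log\frac1{\mu\xi})$ evaluations of $Z$.*

**Proof.** *The process.* Let $h\le1/2$ be a small constant. Define $\varrho\in(0,1)$ by $(1-\varrho)^\beta=h\mu$, and write
$$(1-\varrho z)^\beta=1-\sum_{\ell\ge1}j_\ell z^\ell.$$
Fix $y_0\in Q$, and put $y_t=p_t=y_0$ for $t\le0$. For $t\ge1$ let
$$p_t=\frac1{1-h\mu}\sum_{\ell\ge1}j_\ell\,y_{t-\ell},\qquad y_t=\operatorname{Proj}_Q\big(p_t-hF(p_t)\big).$$
The coefficients defining $p_t$ sum to $1$, and their absolute values sum to at most $6$. So $p_t$ lies in $\Pi$, within $\delta$ of the solution $o$ of $Q$.

For $t\ge1$ write $y_t=p_t-h(F(p_t)+n_t)$, where $n_t$ is an outward normal to $Q$ at $y_t$. Put $n_t=0$ for $t\le0$. Letting $z$ act as the delay operator on sequences, define
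$$e_t=y_t-o,\qquad E=(1-\varrho z)^\alpha e,\qquad H=(1-\varrho z)E,\qquad G_t=-Z(p_t)+\mu(o-\mathbf 1)+n_t.$$
Direct substitution gives
$$H_t=(1-h\mu)(y_t-p_t)+h\mu e_t=\begin{cases}-hG_t,&t\ge1,\\-hG_t+hF(y_0),&t\le0.\end{cases}\tag{15}$$
For a bounded sequence $V$, put $\|V\|_T^2=\sum_{t\le T}\varrho^{-t}\|V_t\|^2$.

*A positivity estimate.* We claim that
$$\sum_{t\le T}\varrho^{-t}\langle G_t,E_t\rangle\ge-C\|y-p\|_T^2.\tag{16}$$
Write $(1-z)^\alpha=1-\sum_{\ell\ge1}k_\ell z^\ell$, where $k_\ell>0$ and $\sum k_\ell=1$. Then
$$E_t=\sum_\ell k_\ell\varrho^\ell(y_t-y_{t-\ell})+(1-\varrho)^\alpha(y_t-o),$$
and these weights sum to $1$. In particular, $\langle n_t,E_t\rangle\ge0$.

Let $\Phi_t=\Phi(y_t)+\mu\langle o-\mathbf 1,e_t\rangle$ and $W_t=W(y_t)$. Lemma A.1 with $y=p=o$ gives $\Phi_t\ge\langle F(o),e_t\rangle\ge0$. Applying Lemma A.1 to each term of $E_t$ gives
$$\langle G_t,E_t\rangle\ge\big((1-\varrho z)^\alpha\Phi\big)_t+\operatorname{Re}\big(e^{i\theta'}W_t,((1-\varrho z)^\alpha W)_t\big)-C\|y_t-p_t\|^2.$$

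Multiply by $\varrho^{-t}$ and sum over $t\le T$. The first terms contribute
$$\sum_\ell k_\ell\sum_{T-\ell<t\le T}\varrho^{-t}\Phi_t\ge0.$$
For the second terms, put $\widetilde W_t=\varrho^{-t/2}W_t$ for $t\le T$, and $\widetilde W_t=0$ afterwards. They contribute
$$\operatorname{Re}\sum_t\big(e^{i\theta'}\widetilde W_t,((1-\sqrt\varrho\,z)^\alpha\widetilde W)_t\big).$$
On the unit circle, $|\arg(1-\sqrt\varrho\,z)^\alpha|\le\alpha\pi/2=\pi/2-\theta'$. So this contribution is nonnegative by Parseval's identity, and (16) follows.

*Convergence.* We have $2\langle H_t,E_t\rangle=\|H_t\|^2+\|E_t\|^2-\varrho^2\|E_{t-1}\|^2$. Summing gives
$$\sum_{t\le T}\varrho^{-t}\langle H_t,E_t\rangle\ge\tfrac12\|H\|_T^2+\tfrac{1-\varrho}2\|E\|_T^2.$$
The series $(1-\varrho z)^{-\alpha}$ has positive coefficients, and $z$ has norm at most $\varrho^{-1/2}$ in $\|\cdot\|_T$. Hence
$$\|e\|_T\le(1-\sqrt\varrho)^{-\alpha}\|E\|_T\le2(1-\varrho)^{-\alpha}\|E\|_T.$$
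So the sum is at least $\mathcal E/8$, where $\mathcal E=\|H\|_T^2+(h\mu)^2\|e\|_T^2$.

By (15), $\|y-p\|_T^2\le8\mathcal E$. By (15) and (16), the same sum is therefore at most $8Ch\mathcal E+O(1/(1-\varrho))$. Taking $h\le1/(128C)$ gives $\mathcal E=O(1/\mu)$. Thus $\|e_T\|^2=O(\mu^{-3}\varrho^T)$, and the lemma follows from $1-\varrho=(h\mu)^{1/\beta}$. ∎

**Proof of Theorem 3.2.** We reduce a general closed convex set $Q\subseteq B_R$ to smaller copies of itself. Let $o$ solve $Q$, and put $V(p)=\langle F(p),p-o\rangle$. On $Q$, the function $V$ is $O(1)$-Lipschitz and satisfies
$$V(p)\ge\langle F(p)-F(o),p-o\rangle\ge\mu\|p-o\|^2.$$

For one trader and $p,q\in Q$, parts 2 and 4 of Lemma 4.2 give
$$\begin{aligned}a(q,p)+a(p,o)+a(o,q)&\ge(r(p)-r(o))(v(q)-v(p))+(r(q)-r(o))(v(o)-v(q))\\&\ge-C\big(\bar a(p,o)+\bar a(q,o)\big).\end{aligned}$$
The corresponding cyclic sum for the field $\mu(p-\mathbf 1)$ is nonnegative. Sum over the traders and use $\langle F(o),q-o\rangle\ge0$. This yields a constant $C_1$ with
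$$\langle F(q),p-q\rangle\le C_1\big(V(p)+V(q)\big).$$

Let $\tau=1/(3C_1+1)$. Given $p\in Q$, let $q$ solve the set $(1-\tau)Q+\tau p\subseteq Q$. Testing against its point $(1-\tau)o+\tau p$ gives
$$(1-\tau)V(q)\le\tau\langle F(q),p-q\rangle.$$
Hence $V(q)\le V(p)/2$.

It follows that $Q$ can be solved to within $\xi$ by $O(\log\frac1{\mu\xi})$ successive calls on sets smaller by the factor $1-\tau$, each solved to within $c\mu\xi^2$. Starting from $B_R$, a constant number of levels of this recursion reaches the diameter required by Lemma A.2. The total number of rounds is $O(\mu^{-1/\beta}\log^C\frac1{\mu\xi})$.

Take $\mu=\epsilon/(4R)$ and $\xi=\epsilon/(2(L+1)\sqrt n)$. Lemma 2.3 then gives $\|Z(p)\|_\infty\le\epsilon$ for the output $p$. ∎
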